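# What Minimax Regret Experiments Cost Their Subjects

Claude

*Autonomous unpublished manuscript*

## Abstract

A decision maker sequentially assigns $N$ subjects to two treatments with binary outcomes and then picks one treatment for a population. Many procedures attain the exact minimax regret value computed by Stoye (2009). This paper asks how few subjects such a procedure can give the worse treatment. For fixed success rates $\underline\mu<\bar\mu<1$ and growing $N$, the smallest expected number is

- (i) a fraction $(1-2\bar\mu)/(2(1-\bar\mu-\underline\mu))$ of the sample if $\bar\mu<1/2$;
- (ii) asymptotic to $\sqrt{N/(2\pi)}/(1-2\underline\mu)$ if $\bar\mu=1/2$;
- (iii) of order $\log N$ if $\bar\mu>1/2$.

One explicit procedure is exactly minimax for every $N$, attains (i) and (ii), and attains the Lai–Robbins bandit bound in case (iii). The smallest worst-case in-sample regret of a minimax procedure is asymptotic to $(3/2-\sqrt2)N$. If maximal regret may exceed the minimax value by a fraction $\eta\le 1/2$, it is of order $\min\{N,\sqrt{N\log(1/\eta)}\}$.

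**Keywords:** Minimax regret, treatment choice, sequential design, in-sample welfare, two-armed bandit.

**JEL classification codes:** C44, C90.

## 1 Introduction

This paper studies the welfare of the subjects of an experiment whose purpose is minimax regret treatment choice. Stoye (2009), extending Canner (1970), computes the smallest maximal regret $R^*(N)$ that can be guaranteed after trying two unknown treatments on $N$ subjects. Matched pairs and independent coin tosses both attain it, and choosing the design freely does not lower it (see also Schlag 2006). The criterion therefore leaves the design undetermined. But both designs give half of the subjects the worse treatment, however plain the evidence becomes. How much of this is necessary if the guarantee is to remain $R^*(N)$?

The closest earlier work is in the literature on Bernoulli selection. Nebenzahl and Sobel (1972) show that, for even $N$, play-the-winner sampling (Zelen 1969) selects the better treatment with the same probability as matched pairs while using the worse one less. Bechhofer and Kulkarni (1982) also preserve that probability, and Kulkarni and Jennison (1986) study optimality among procedures with a fixed cap on each treatment's sample size. At interior success rates, all of these procedures use the worse treatment a number of times proportional to $N$. Bandit algorithms need only order $\log N$ (Lai and Robbins 1985), but come with no exact guarantee for a terminal choice.

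The tension between the two goals has been analyzed through risk bounds (Bubeck et al. 2011) and asymptotically (Qin and Russo 2024, Yang et al. 2024). Kawato and Sakaguchi (2026) address it by choosing the size of a balanced experiment. To my knowledge, the in-sample cost of attaining $R^*(N)$ has not been determined, and no exactly minimax procedure with logarithmic cost was known.

The answer depends on whether the better treatment succeeds more often than it fails. If it does, exact minimaxity is asymptotically free: the subjects can be treated as well as by an efficient bandit algorithm. If it fails more often than it succeeds, every minimax procedure must keep assigning a treatment that it has long recognized as worse. With success rates of 10% and 30%, the limiting share of such assignments is at least one third. A single procedure, which does not know the success rates, attains the bounds in all cases.

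Section 2 describes the problem and what the least favorable prior implies for sequential designs. Section 3 gives the lower bounds and the procedure that attains them. Section 4 shows how the cost falls when the guarantee is relaxed; in particular, two additional subjects make it logarithmic at all fixed, distinct success rates. Section 5 concludes. Proofs are in the appendix.

## 2 Setting the Stage

### 2.1 The Decision Problem

There are two treatments $t\in\{0,1\}$. Outcomes are binary, and a state is a pair of success rates $s=(\mu_0,\mu_1)\in[0,1]^2$. Write
$$\bar\mu=\max\{\mu_0,\mu_1\},\qquad \underline\mu=\min\{\mu_0,\mu_1\},\qquad \Delta=\bar\mu-\underline\mu,\qquad \rho=\mu_0+\mu_1-1 .$$

Subjects $n=1,\dots,N$ arrive in turn. Each receives one treatment and produces an independent outcome with that treatment's success rate. A *design* maps the history of treatments and outcomes to the probability that the next subject receives treatment 1. A *treatment rule* $\delta$ maps the complete history to the probability that the population receives treatment 1. A *procedure* $\psi$ consists of a design and a treatment rule.

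For $\Delta>0$, let $p(\psi,s)$ be the probability that the population receives the worse treatment, and let $W$ be the number of subjects who receive it. *Regret* and *in-sample regret* are
$$R(\psi,s)=\Delta\,p(\psi,s),\qquad C(\psi,s)=\Delta\,\mathbb E W .$$
Both are zero if $\Delta=0$.

Throughout, $k$ is defined by $N\in\{2k+1,2k+2\}$. Stoye (2009, corollary 1) shows that the minimax regret value under coin tossing, and under matched pairs for even $N$, is
$$R^*(N)=\max_{\Delta\in[0,1]}\Delta\,p_k(\Delta),\qquad p_k(\Delta)=\Pr\left(\mathrm{Bin}\left(2k+1,\tfrac{1+\Delta}{2}\right)\le k\right).$$
Call a procedure *minimax* if $\max_sR(\psi,s)=R^*(N)$. The Kullback–Leibler divergence between Bernoulli distributions is denoted by $\mathrm{kl}(\cdot,\cdot)$.

### 2.2 The Least Favorable Prior Under Sequential Assignment

Let each subject cast a *vote*. A success is a vote for the treatment she received, and a failure is a vote for the other one. Let $V_n$ be the number of votes for treatment 1 minus the number for treatment 0 after $n$ subjects. Stoye's rule for coin tossing is *majority rule*: it follows the sign of $V_N$.

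Under his least favorable prior, the votes have the same distribution whichever treatments are assigned. His lower bound and near uniqueness argument therefore extend to every design.

**Lemma 1** *Every procedure has maximal regret at least $R^*(N)$. In every state, a minimax procedure almost surely chooses treatment 1 if $V_N>0$ and treatment 0 if $V_N<0$.*

The lemma fixes the treatment rule up to ties, but the design retains much freedom. For $N=2k+1$, call a design *capped* if neither treatment is ever given to more than $k+1$ subjects. Call it *symmetric* if exchanging the treatment labels in a history exchanges the assignment probabilities.

**Lemma 2** *Let $N=2k+1$. Under majority rule, all symmetric capped designs have the same error probability $\bar p(s)$, and $\bar p(s)\le p_k(\Delta)$. If $N\ge29$ and $\Delta\le2.5/\sqrt N$, then*
$$p_k(\Delta)-\bar p(s)\ \ge\ \frac{\Delta\sqrt k}{400}\,\min\left\{\rho^2,\frac1{25}\right\}. \tag{1}$$

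That the order of sampling is irrelevant under a cap is the idea behind the selection procedures cited above. It means that the first half of the experiment can be run by any symmetric bandit algorithm. The difficulty is in the second half, because a capped design has $W\ge k$. Inequality (1) measures the slack available for exceeding the cap. At the least favorable states, where $\rho=0$, there is none.

## 3 In-Sample Regret Under Exact Minimax Regret

### 3.1 Lower Bounds

Define
$$w(s)=\frac{1-2\bar\mu}{2(1-\mu_0-\mu_1)}\quad\text{if }\bar\mu<\tfrac12,\qquad w(s)=0\quad\text{otherwise.}$$

**Proposition 1** *For each $N$, let $\psi_N$ be any minimax procedure. Fix a state with $\Delta>0$.*

*(i) If $\bar\mu<1/2$, then for every $N$,*
$$\mathbb EW\ \ge\ Nw(s)\left(1-\frac{R^*(N)}{\Delta}\right)-\frac{\sqrt N}{4(1-\mu_0-\mu_1)} .$$
*In particular, $C(\psi_N,s)\ge N\Delta w(s)-\sqrt N$.*

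*(ii) If $\bar\mu=1/2$, then*
$$\liminf_{N\to\infty}\frac{\mathbb EW}{\sqrt N}\ \ge\ \frac1{\sqrt{2\pi}\,(1-2\underline\mu)} .$$

*(iii) If $1/2<\bar\mu<1$, then*
$$\liminf_{N\to\infty}\frac{\mathbb EW}{\log N}\ \ge\ \frac{1}{2\,\mathrm{kl}(\underline\mu,\bar\mu)}.$$
*If also $\mathbb EW=o(N^c)$ for every $c>0$ in all states with $\Delta>0$ and $1/2<\bar\mu<1$, the right side can be doubled.*

The last statement is the bound of Lai and Robbins (1985), which holds without minimaxity. The first two parts are specific to minimax regret.

To understand (i), suppose that $(\mu_0,\mu_1)=(0.1,0.3)$. A subject who receives the better treatment usually fails, and so votes against it. A decision maker who gave that treatment to nearly everyone would be bound by lemma 1 to reject it at the end. To choose correctly, she must collect enough failures of the worse treatment to win the vote. The share $w(s)$ is the one at which the expected vote is tied.

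The bound matters at ordinary sample sizes. Since $R^*(600)\approx0.00694$ (see Guggenberger and Huang 2025), every minimax procedure with 600 subjects has $\mathbb EW>180$ in this state. Part (i) also implies that a bandit algorithm with sublinear in-sample regret is not minimax for large $N$, whatever treatment rule is attached to it.

### 3.2 A Procedure That Attains the Bounds

Let $N=2k+1$ and $f=\log(10^4N)$. If treatment $t$ has been given to $u\ge1$ subjects, with average outcome $\bar y_t(u)$, its upper confidence bound is
$$U_t(u)=\max\left\{q\in[\bar y_t(u),1]:\ u\,\mathrm{kl}(\bar y_t(u),q)\le f+2\log(u+1)\right\}.$$
Set $U_t(0)=1$, and write $U_t$ for the current bound. The procedure $\psi_N^*$ assigns subject $n+1$ as follows.

**(a)** If neither treatment has had more than $k$ subjects, she receives the one with the larger $U_t$. Ties are broken by a fair coin.

**(b)** Otherwise, exactly one treatment $L$ has had more than $k$ subjects. Let $O$ be the other treatment, let $J_n$ be the current vote margin in favor of $L$, and let $r=N-n-1$ be the number of subjects who come after her. She receives $L$ if
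$$J_n+r(1-2U_O)>2\sqrt{fr}, \tag{2}$$
and $O$ otherwise.

The population's treatment is chosen by majority rule. For even $N$, run $\psi^*_{N-1}$ and give the last subject the chosen treatment.

Step (a) is a version of the KL-UCB algorithm (Lai 1987, Garivier and Cappé 2011). Step (b) exceeds the cap only if $L$ would very probably win the vote were all later subjects given $O$, even with $\mu_O$ at its upper confidence bound. A similar safety check, for a different constraint, appears in Wu et al. (2016).

**Proposition 2** *(i) For every $N\ge1$, $\psi_N^*$ is minimax.*

*(ii) Fix a state with $\underline\mu<\bar\mu<1$. Under $\psi_N^*$, as $N\to\infty$,*
$$\mathbb EW\sim\begin{cases}w(s)\,N, & \bar\mu<1/2,\\[4pt] \dfrac{\sqrt N}{\sqrt{2\pi}\,(1-2\underline\mu)}, & \bar\mu=1/2,\\[10pt] \dfrac{\log N}{\mathrm{kl}(\underline\mu,\bar\mu)}, & \bar\mu>1/2.\end{cases}$$

*(iii) For every $N$ and $s$, $C(\psi_N^*,s)\le N\Delta w(s)+8\sqrt{N\log(10^4N)}$.*

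Part (i) is the delicate claim. It is not enough that the confidence bounds rarely fail, because near the least favorable states even a tiny increase in regret could exceed the slack. The proof pairs each history with its mirror image, which cancels the effect of exceeding the cap to first order in $\rho$. Near those states, the remaining increase in error probability is at most of order $N\rho^2$ times the probability that a confidence bound fails, while the slack in (1) is of order $\rho^2$. A failure probability that is a small multiple of $1/N$ therefore suffices. This is also the confidence level that yields the Lai–Robbins constant, which is why the two kinds of optimality are compatible.

### 3.3 Value of the Design Problem

Maximizing $\Delta w(s)$ over states gives the worst-case cost of exact minimaxity.

**Corollary 1** *As $N\to\infty$,*
$$\inf_{\psi\ \mathrm{minimax}}\ \max_s\,C(\psi,s)=\left(\tfrac32-\sqrt2\right)N+O\left(\sqrt{N\log N}\right).$$

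Table 1 compares $\psi^*_N$ with two classical designs. Under play-the-winner sampling, the limiting share of subjects on the worse treatment is $(1-\bar\mu)/(2-\mu_0-\mu_1)$. The resulting worst-case loss per subject is $3-2\sqrt2$, exactly twice the optimum.

| $(\underline\mu,\bar\mu)$ | (.7, .9) | (.4, .6) | (.2, .4) | (.1, .3) | (.01, .02) | Maximum of $\Delta\times$ share |
|---|---|---|---|---|---|---|
| Matched pairs | .500 | .500 | .500 | .500 | .500 | .500 |
| Play-the-winner | .250 | .400 | .429 | .438 | .497 | .172 |
| $\psi^*_N$ | 0 | 0 | .250 | .333 | .495 | .086 |

*Table 1: Limiting share of subjects who receive the worse treatment.*

Several results extend to outcomes in $[0,1]$. As in Schlag (2006) and Stoye (2009, proposition 2), replace each outcome $y$ by a Bernoulli draw with mean $y$. A procedure then behaves exactly as in the binary state with the same means, so proposition 2 carries over. Since binary states remain feasible, so does corollary 1. The statewise lower bounds are claimed only for binary states.

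## 4 In-Sample Regret Under Approximate Minimax Regret

A decision maker who accepts a slightly weaker guarantee may overrule the vote. For odd $N$, let $\psi_N^\circ$ follow $\psi_N^*$ until (2) first holds. From then on, it gives $L$ to all remaining subjects and to the population. If (2) never holds, it uses majority rule. Even $N$ is handled as before.

**Proposition 3** *For every $N\ge3$,*
$$\max_sR(\psi_N^\circ,s)\le R^*(N-2),\qquad \max_sC(\psi_N^\circ,s)\le8\sqrt{N\log(10^4N)} .$$
*In every fixed state with $\underline\mu<\bar\mu<1$, $\mathbb EW\sim\log N/\mathrm{kl}(\underline\mu,\bar\mu)$.*

Thus any regret guarantee that can be met at all can be met, with two more subjects, by a procedure that attains the Lai–Robbins bound in all of these states. When $\bar\mu<1/2$, enlarging a large experiment by two subjects spares about $w(s)N$ subjects the worse treatment.

The next result gives the whole trade-off up to constant factors. Let $C^*(N,\eta)$ be the infimum of $\max_sC(\psi,s)$ over procedures with $\max_sR(\psi,s)\le(1+\eta)R^*(N)$.

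**Proposition 4** *There are absolute constants $0<c<c'$ such that for all $N\ge1$ and $\eta\in[0,1/2]$,*
$$c\min\left\{N,\sqrt{N\log(1/\eta)}\right\}\ \le\ C^*(N,\eta)\ \le\ c'\min\left\{N,\sqrt{N\log(1/\eta)}\right\},$$
*where the minimum equals $N$ if $\eta=0$.*

The usual worst-case bandit rate $\sqrt N$ is therefore compatible with any fixed tolerance $\eta>0$, but not with $\eta\to0$. Even a procedure that only attains the minimax regret *constant* asymptotically must give up that rate. Also, $R^*(N-2)=(1+O(1/N))R^*(N)$ by (6) and (7) in the appendix, so the order $\sqrt{N\log N}$ in proposition 3 cannot be improved.

## 5 Concluding Remarks

Stoye (2009) closes with an example in which every minimax regret rule ignores strong evidence, and attributes this to a least favorable prior that no sample can overturn. Lim and Park (2026) revisit the same rule from the viewpoint of dynamic consistency. Proposition 1 shows what this feature does when the design is a choice variable. The prior insists that the success rates sum to one, so it reads frequent failure of one treatment as proof that the other is good. When both treatments usually fail, the decision maker must spend subjects on persuading her own treatment rule.

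The positive results are more encouraging. The value $R^*(N)$ does not require balanced assignment, even approximately. When the better treatment usually succeeds, it is compatible with efficient treatment of the subjects. In the other cases, two more subjects remove the conflict. One thing is given up: by (3) in the appendix, logarithmic in-sample regret rules out the exponentially small error probabilities that matched pairs achieves in fixed states.

The minimax property in proposition 2 is exact, but its in-sample optimality is asymptotic, and the constant $10^4$ was chosen to keep the proof short. The exact minimum of in-sample regret for given $N$, the sharp constant in proposition 4, and the extension to more treatments remain open.

## A Proofs

### Preliminaries

Write $x_+=\max\{x,0\}$ and $c_i=\binom{2i}{i}4^{-i}$. I use the elementary facts
$$\sum_{i=0}^kc_i=(2k+1)c_k,\qquad c_k\le\frac1{\sqrt{2k+1}},\qquad c_k\ge\frac1{2\sqrt k}\quad(k\ge1).$$

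*Stacks.* Outcomes may be generated in advance as two independent i.i.d. sequences, or stacks. The $u$-th subject on treatment $t$ receives the $u$-th entry of stack $t$. This defines $\bar y_t(u)$ and $U_t(u)$ for all $u$ and couples different procedures.

*Change of measure.* Let $N_t$ be the number of subjects on treatment $t$. For any design, any states $s,s'$, and any $[0,1]$-valued function $X$ of the history,
$$\sum_t\mathbb E_sN_t\;\mathrm{kl}(\mu_t,\mu_t')\ \ge\ \mathrm{kl}(\mathbb E_sX,\mathbb E_{s'}X)\ \ge\ \mathbb E_sX\,\log\frac1{\mathbb E_{s'}X}-\log2 . \tag{3}$$
The first inequality is inequality (6) of Garivier et al. (2019). The second holds because binary entropy is at most $\log2$.

*The vote.* Whenever $\Delta>0$, label the treatments so that $\mu_1>\mu_0$. Put
$$\alpha=2\mu_1-1,\qquad \beta=1-2\mu_0,\qquad \kappa=\beta-\alpha=2(1-\mu_0-\mu_1).$$
The expected increment of $V_n$ is $\alpha$ under treatment 1 and $\beta$ under treatment 0. If $W_n$ counts assignments to treatment 0 among the first $n$ subjects, then
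$$V_n=\alpha n+\kappa W_n+M_n, \tag{4}$$
where $M$ is a martingale with $M_0=0$. Given the past and the current assignment, its increment is centered and lies in an interval of length 2. Hence $\mathbb EM_N^2\le N$ and $\mathbb E(\pm M_N)_+\le\sqrt N/2$. Note that $\alpha+\beta=2\Delta$. If $\alpha\le0$, then $\kappa\ge2\Delta$ and $w(s)=|\alpha|/\kappa\le1/2$.

If $\alpha=0$, give each subject independent potential votes under the two treatments, and let $S_N$ be the sum of all $N$ potential votes under treatment 1. This is a sum of fair signs. The difference $M_N-S_N$ is a sum of martingale increments that vanish under treatment 1 and have conditional variance at most 2 under treatment 0. Therefore
$$\left|\mathbb E(-M_N)_+-\mathbb E(-S_N)_+\right|\le\sqrt{2\,\mathbb EW},\qquad \mathbb E(-S_N)_+\sim\sqrt{N/(2\pi)} . \tag{5}$$

### Lemma 1

Let $\Delta^*\in(0,1)$ maximize $\Delta p_k(\Delta)$, and put $a=(1+\Delta^*)/2$. Give probability $1/2$ to each of $s_+=(1-a,a)$ and $s_-=(a,1-a)$. Under any design, the votes are i.i.d. in these states and favor treatment 1 with probability $a$ and $1-a$, respectively. The likelihood ratio of a complete history is $(a/(1-a))^{V_N}$.

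A rule is thus Bayes if and only if it follows the sign of $V_N$ at every history with $V_N\ne0$ that has positive probability. Following the majority of the first $2k+1$ votes is one such rule, and its Bayes regret is $R^*(N)$. This proves the lower bound and shows that a minimax procedure uses a Bayes rule. Since $0<a<1$, a history that has positive probability in some state has positive probability in $s_\pm$. ∎

### Lemma 2

The case $\Delta=0$ is immaterial, so let $\Delta>0$. Let $D_i$ be the number of successes in the first $i$ entries of stack 1 minus the corresponding number for stack 0, and put $\tau_i=\Pr(D_i=0)$.

A capped design uses the first $k$ entries of both stacks, which contribute $2D_k$ to the vote, and entry $k+1$ of one stack $L$. The last entry matters only if $D_k=0$. The identity of $L$ is determined by the first $k$ entries of the stacks and the design's randomization. When $D_k=0$, exchanging these two blocks preserves their probability. By symmetry, $L$ is therefore uniform given $D_k=0$, and the deciding vote is correct with probability $(\mu_1+1-\mu_0)/2=(1+\Delta)/2$. Hence
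$$1-2\bar p(s)=\mathbb E\,\mathrm{sign}(D_k)+\Delta\tau_k .$$

The walk $D$ steps up with probability $x=\mu_1(1-\mu_0)$ and down with probability $y=\mu_0(1-\mu_1)$. Reflection gives $y\Pr(D_i=1)=x\Pr(D_i=-1)$. Thus $\mathbb E\,\mathrm{sign}(D_{i+1})-\mathbb E\,\mathrm{sign}(D_i)=(x-y)\tau_i=\Delta\tau_i$, and
$$\bar p(s)=\frac12-\frac\Delta2\sum_{i=0}^k\tau_i .$$

Put $A=\mu_0\mu_1$ and $B=(1-\mu_0)(1-\mu_1)$, so that $xy=AB$ and $1-x-y=A+B$. Then $\tau_i=\sum_m\binom i{2m}\binom{2m}m(AB)^m(A+B)^{i-2m}$. Summing gives $\sum_i\tau_iz^i=q(z)^{-1/2}$, where
$$q(z)=(1-\lambda_1z)(1-\lambda_2z)=(1-z)(1-\rho^2z)+\Delta^2z,\qquad \lambda_{1,2}=\left(\sqrt A\pm\sqrt B\right)^2 .$$
So $\bar p$ depends only on $(\Delta,\rho^2)$. At $\rho=0$ the votes are i.i.d., whence $\bar p=p_k(\Delta)$ and
$$p_k(\Delta)=\frac12-\frac\Delta2\sum_{i=0}^kc_i(1-\Delta^2)^i . \tag{6}$$

For $k=0$, $\bar p=p_0(\Delta)$ in all states. For $k\ge1$, write $[z^k]$ for coefficient extraction and differentiate $\sum_{i\le k}\tau_i=[z^k](1-z)^{-1}q(z)^{-1/2}$:
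$$-\frac{\partial\bar p}{\partial(\rho^2)}=\frac\Delta4[z^{k-1}]\,q(z)^{-3/2}\ \ge\ \frac\Delta4[z^{k-1}](1-\lambda_1z)^{-3/2}=\frac\Delta4\,2kc_k\lambda_1^{k-1}\ \ge\ \frac{\Delta\sqrt k}4\lambda_1^{k-1}.$$
The feasible set is $|\rho|+\Delta\le1$, so one may integrate from $\rho=0$. This yields $\bar p\le p_k(\Delta)$.

Next, $\lambda_1\lambda_2=\rho^2$ implies $\lambda_2\le|\rho|$, and $(1-\lambda_1)(1-\lambda_2)=q(1)=\Delta^2$. If $|\rho|\le1/5$ and $\Delta\le2.5/\sqrt N$, then $\lambda_1\ge1-7.8125/N$. For $N\ge29$, the inequality $\log(1-v)\ge-v-v^2$ on $[0,1/2]$ gives
$$(k-1)\log\lambda_1\ \ge\ -3.90625\left(1-\frac3N\right)\left(1+\frac{7.8125}N\right)\ \ge\ -3.90625\left(1+\frac{4.8125}{29}\right)>-\log100 .$$
Integration over $[0,\min\{\rho^2,1/25\}]$ proves (1). ∎

*Consequences.* By (6) and Hoeffding's inequality,
$$\tfrac12\left(1-\Delta\sqrt{2k+1}\right)\le p_k(\Delta)\le\min\left\{\tfrac12,\ e^{-(2k+1)\Delta^2/2}\right\}.$$
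The left side gives $R^*(N)\ge1/(8\sqrt{2k+1})$. Since $xe^{-x^2/2}$ is at most $e^{-1/2}$, and is below $0.11$ for $x\ge2.5$, it follows for all $N$ that
$$\frac1{8\sqrt N}\le R^*(N)\le\frac1{\sqrt N},\qquad \frac1{4\sqrt N}\le\Delta^*\le\frac{2.5}{\sqrt{2k+1}} . \tag{7}$$

### Proposition 1

By lemma 1, $\Pr(V_N<0)\le p(\psi_N,s)\le R^*(N)/\Delta$.

**(i)** By (4), $\kappa W\ge|\alpha|N\,\mathbb I\{V_N\ge0\}-(M_N)_+$. Taking expectations gives the first claim. For the second, multiply by $\Delta$ and use $w\le1/2$, $\kappa\ge2\Delta$, and (7).

**(ii)** By (4), $\beta W\ge(-M_N)_+\mathbb I\{V_N\ge0\}$. The Cauchy–Schwarz inequality and (5) give
$$\beta\,\mathbb EW+\sqrt{2\,\mathbb EW}\ \ge\ \mathbb E(-S_N)_+-\sqrt{NR^*(N)/\Delta}=(1-o(1))\sqrt{N/(2\pi)} ,$$
which implies the claim.

**(iii)** Let $s'=(\mu',\mu_1)$ with $\mu_1<\mu'<1$. The left side of (3) is $\mathbb EW\,\mathrm{kl}(\mu_0,\mu')$. For $X=\delta$, minimaxity gives $\mathbb E_sX\to1$ and $\mathbb E_{s'}X=O(N^{-1/2})$, so the right side is at least $(1/2-o(1))\log N$.

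Under the additional assumption, take $X=N_1/N$. Then $\mathbb E_sX\to1$ and $\mathbb E_{s'}X=o(N^{c-1})$ for all $c>0$, so the right side is at least $(1-o(1))\log N$. In both cases, let $\mu'\downarrow\mu_1$. ∎

### Proposition 2

**Preliminaries.** It suffices to consider $N=2k+1$. Passing to $2k+2$ leaves regret and $R^*$ unchanged and adds at most one to $W$, for which the bounds below leave room. Put $\varepsilon=e^{-f}=1/(10^4N)$. Call a subject *surplus* if she receives $L$ in step (b). In that step, $0\le r\le k-1$.

Let $F$ be the event that $U_t(u)<\mu_t$ for some $t$ and $u$. By the Chernoff bound,
$$\Pr(F)\le2\varepsilon\sum_{u\ge1}(u+1)^{-2}\le1.3\,\varepsilon .$$
If subject $n+1$ is surplus, let $K_n$ be $J_n$ plus the net vote for $L$ of the next $r$ unused entries of stack $O$. It is a sum of $2k$ signs and hence even. Its conditional mean is $J_n+r(1-2\mu_O)$. By (2) and Hoeffding's inequality,
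$$\Pr(K_n\le0\mid\text{history up to }n)\le\varepsilon^2\quad\text{if }U_O\ge\mu_O . \tag{8}$$
For $r=0$, this probability is zero regardless of $U_O$.

**(i)** The proof has three steps.

*Step 1: A uniform bound.* Let $\bar\psi$ follow step (a), always assign $O$ in step (b), and use majority rule. Its design is symmetric and capped, so its error probability is $\bar p$.

Let $H$ be the event that $K_n\le0$ for some surplus subject $n+1$ of $\psi^*_N$. By (8), $\Pr(H)\le1.3\varepsilon+k\varepsilon^2\le2\varepsilon$.

If there is no surplus subject, $\bar\psi$ and $\psi_N^*$ coincide. If there is one and $H$ fails, both choose $L$. Indeed, the final margin for $L$ under $\bar\psi$ is $K_n\pm1$ with $n+1$ the first surplus subject. Under $\psi_N^*$, it is $K_n\pm1$ with $n+1$ the last one. In both cases $K_n\ge2$. Hence
$$p(\psi_N^*,s)\le\bar p(s)+\Pr(H)\le\bar p(s)+2\varepsilon . \tag{9}$$

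*Step 2: A bound of second order in $\rho$.* Put $v_t=\mu_t(1-\mu_t)$. I show that
$$p(\psi_N^*,s)\le\bar p(s)+\frac{\Delta\rho^2\sqrt k}{500}\qquad\text{if }v_0,v_1\ge\tfrac18 . \tag{10}$$

Let $\psi^{(n)}$ follow $\psi_N^*$, except that subjects after the $n$-th always receive $O$ in step (b). Then $\psi^{(0)}=\bar\psi$ and $\psi^{(N)}=\psi_N^*$. The procedures $\psi^{(n)}$ and $\psi^{(n+1)}$ differ only if subject $n+1$ is surplus, in which case both give $O$ to the last $r$ subjects. Her vote matters only if the other $2k$ votes tie. Moving her from $O$ to $L$ changes the probability that she votes for $L$ by $\mu_L-(1-\mu_O)=\rho$.

Let $E_n$ be the event that subject $n+1$ is surplus and $K_n=0$. Since treatment 0 is worse, summing over $n$ gives
$$p(\psi_N^*,s)-\bar p(s)=\rho\sum_n\left[\Pr(E_n,L=0)-\Pr(E_n,L=1)\right]. \tag{11}$$

An elementary outcome in $E_n$ consists of a history of length $n$ and $r$ further outcomes of $O$. It contains $k+j$ outcomes of $L$ and $k-j$ of $O$ for some $1\le j\le k$. Because the votes tie, $L$ has exactly $j$ more successes and $j$ more failures than $O$. If $O$ has $g$ successes and $h$ failures, its probability is therefore $d\,A^gB^hv_L^j$, where $d$ is the product of the design's assignment probabilities and $A,B$ are as in the proof of lemma 2.

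Exchanging labels is a bijection between the outcomes with $L=0$ and those with $L=1$. It preserves $d,g,h$, and $j$. Furthermore, $v_0-v_1=\Delta\rho$, so
$$|v_0^j-v_1^j|\le j\Delta|\rho|\max\{v_0,v_1\}^{j-1}\le8k\Delta|\rho|\,(v_0^j+v_1^j).$$
Thus (11) is at most $8k\Delta\rho^2\sum_n\Pr(E_n)$.

For $r\ge1$, Fourier inversion bounds every point probability of $\mathrm{Bin}(r,\mu_O)$ by
$$\frac1{2\pi}\int_{-\pi}^{\pi}\left(1-4v_O\sin^2\tfrac\theta2\right)^{r/2}d\theta\ \le\ \frac1{2\pi}\int_{\mathbb R}e^{-2rv_O\theta^2/\pi^2}d\theta=\sqrt{\frac{\pi}{8rv_O}}\le\sqrt{\frac\pi r}.$$
Use this at histories with $U_O<\mu_O$, which for each $n$ have probability at most $\Pr(F)$, and use (8) at the others. Then
$$\sum_n\Pr(E_n)\le k\varepsilon^2+1.3\,\varepsilon\sum_{r=1}^{k}\sqrt{\pi/r}\le5\varepsilon\sqrt k .$$
Since $40k\varepsilon\le1/500$, (10) follows.

*Step 3: Conclusion.* If $N\le27$, then $k-1\le f$. For a surplus subject, (2) then implies $J_n+r>2\sqrt{fr}\ge2r$, so $K_n\ge J_n-r>0$. Thus $H$ is empty, and (9) and lemma 2 give $R\le R^*(N)$.

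Now let $N\ge29$. There are four cases.

1. If $\Delta\le1/(8\sqrt N)$, then $R\le\Delta\le R^*(N)$ by (7).
2. If $\Delta\ge2.5/\sqrt N$, then (9) gives $R\le\Delta e^{-N\Delta^2/2}+2\varepsilon<1/(8\sqrt N)\le R^*(N)$.
3. Let $\Delta$ lie between these values and $|\rho|\le1/5$. Then $|2\mu_t-1|\le|\rho|+\Delta<0.67$, so $v_t\ge1/8$. By (10) and (1), $p(\psi_N^*,s)\le p_k(\Delta)$.
4. Let $\Delta$ lie between these values and $|\rho|>1/5$. Then $\Delta\sqrt k\ge\sqrt{14/29}/8>2/29\ge2/N$. By (1), $p_k(\Delta)-\bar p\ge\Delta\sqrt k/10^4\ge2\varepsilon$, and (9) gives $p(\psi_N^*,s)\le p_k(\Delta)$.

In the last two cases, $R\le\Delta p_k(\Delta)\le R^*(N)$. Together with lemma 1, this proves (i).

**(ii) and (iii)** Let $G$ be the event that $F$ fails and that
$$\bar y_0(u)\le\mu_0+\sqrt{f/u}\quad(1\le u\le N),\qquad |M_N-M_n|\le2\sqrt{f(N-n)}\quad(0\le n<N).$$
By the Hoeffding and Azuma inequalities, $\Pr(G^c)\le1.3\varepsilon+3N\varepsilon^2\le2\varepsilon$. Hence $G^c$ contributes less than one to $\mathbb EW$. On $G$, Pinsker's inequality and $f+2\log(u+1)\le3f$ give
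$$U_0(u)\le\mu_0+3\sqrt{f/u}\qquad(1\le u\le N). \tag{12}$$

Work on $G$ and assume $W\ge2$, the bounds below being trivial otherwise. Let subject $n+1$ be the last to receive treatment 0, and put $u=W-1$. There are three possibilities.

*Case A: She is assigned in step (a).* Then $U_0(u)\ge U_1\ge\mu_1$, so $u\le9f/\Delta^2$ by (12).

*Case B: She is assigned in step (b) and $L=0$.* The $(k+1)$-th subject on treatment 0 was assigned in step (a). As in case A, $k\le9f/\Delta^2$, and so $u\le2k\le18f/\Delta^2$.

*Case C: She is assigned in step (b) and $L=1$.* Then (2) fails. Substituting (4) and $n=2k-r$ yields
$$2\alpha k+\kappa(u+r)-2r(U_0(u)-\mu_0)\le2\sqrt{fr}-M_n . \tag{13}$$
Treatment 1 has had $k+j$ subjects, where $j=k-u-r\ge1$. Using $\alpha+\beta=2\Delta$ and $|M_n|\le4\sqrt{fN}$, (13) implies
$$\alpha j+\Delta u+r(\mu_1-U_0(u))\le3\sqrt{fN} . \tag{14}$$

*States with $\bar\mu\le1/2$.* Here $\alpha\le0$. If $u>36f/\Delta^2$, case C applies, and (12) gives $2(U_0(u)-\mu_0)\le\Delta\le\kappa/2$. By (13),
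$$\kappa u\le|\alpha|N-M_N+4\sqrt{f(r+1)}-\frac{\kappa r}2\le|\alpha|N-M_N+\frac{8f}\kappa+\frac\kappa2 .$$
Combining this with the alternative $u\le36f/\Delta^2$, and using $\kappa\ge2\Delta$,
$$\mathbb EW\le Nw(s)+\frac{\mathbb E(-M_N)_+}\kappa+\frac{36f}{\Delta^2}+3 . \tag{15}$$
For $\bar\mu<1/2$, this matches proposition 1(i). For $\bar\mu=1/2$, it first gives $\mathbb EW=O(\sqrt N)$. Then (5) gives $\mathbb E(-M_N)_+\sim\sqrt{N/(2\pi)}$, so (15) matches proposition 1(ii).

For (iii), use $C\le N\Delta$ if $\Delta\le6\sqrt{f/N}$, and (15) otherwise. Either way,
$$C\le N\Delta w(s)+6\sqrt{fN}+\sqrt N/4+3\le N\Delta w(s)+8\sqrt{fN}-1 .$$

*States with $\bar\mu>1/2$.* Here $\alpha>0$. If $u\le18f/\Delta^2$, then $\Delta u\le\sqrt{18fN}$ because $u\le N$. Otherwise case C applies, $U_0(u)\le\mu_1$ by (12), and (14) gives $\Delta u\le3\sqrt{fN}$. So $C\le\sqrt{18fN}+2$, which completes (iii).

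Finally, fix such a state and $\zeta\in(0,\Delta/2)$. For large $N$, case B is impossible. In case C, $U_0(u)\le\mu_1-\zeta$ would make the left side of (14) at least $k\min\{\alpha,\zeta\}$, which is also impossible for large $N$. So in all cases $U_0(u)>\mu_1-\zeta$. By (12), $u=O(f)$. By the definition of $U_0$, either
$$\bar y_0(u)>\mu_0+\zeta\qquad\text{or}\qquad u\,\mathrm{kl}(\mu_0+\zeta,\mu_1-\zeta)\le f+O(\log f).$$
The largest index that satisfies the first condition has expectation at most $\sum_iie^{-2i\zeta^2}<\infty$. Therefore
$$\limsup_{N\to\infty}\frac{\mathbb EW}{\log N}\le\frac1{\mathrm{kl}(\mu_0+\zeta,\mu_1-\zeta)} .$$
Let $\zeta\downarrow0$. The additional assumption of proposition 1(iii) is now verified, so the matching lower bound applies. ∎

### Corollary 1

By propositions 1(i) and 2, it suffices to maximize $\Delta w(s)$. For fixed $\bar\mu<1/2$, the ratio $(\bar\mu-\underline\mu)/(1-\bar\mu-\underline\mu)$ decreases in $\underline\mu$, so set $\underline\mu=0$. With $z=1-\bar\mu$,
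$$\Delta w(s)=\tfrac12\left(3-2z-1/z\right)\le\tfrac32-\sqrt2,$$
with equality at $z=1/\sqrt2$. ∎

### Proposition 3

Again let $N=2k+1$. Outside the event $H$ of step 1 above, $\psi_N^\circ$ and $\bar\psi$ make the same choice, so (9) holds for $\psi_N^\circ$. The arguments for $N\le27$ and for cases 1 and 2 of step 3 then give $R\le R^*(N)\le R^*(N-2)$.

In the remaining case, $N\ge29$ and $1/8\le\Delta\sqrt N\le2.5$. Then $k\log(1-\Delta^2)\ge-3.125(1+6.25/29)>-\log50$. By (6),
$$p_{k-1}(\Delta)-p_k(\Delta)=\frac\Delta2c_k(1-\Delta^2)^k\ge\frac1{32N}\cdot\frac1{50}>2\varepsilon .$$
So $p(\psi_N^\circ,s)\le p_{k-1}(\Delta)$ and $R\le R^*(N-2)$.

For in-sample regret, define $G$ from the martingale of $\psi_N^\circ$. Cases A to C apply unchanged. In case C, there has been no surplus subject, so $j=1$. Whatever the sign of $\alpha$, (14) becomes
$$\Delta u+r(\mu_1-U_0(u))\le3\sqrt{fN}+1,\qquad u+r=k-1 .$$
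If $u>18f/\Delta^2$, this gives $\Delta u\le3\sqrt{fN}+1\le\sqrt{18fN}$, and the uniform bound follows as before. If $U_0(u)\le\mu_1-\zeta$, the left side is at least $\zeta(k-1)$, which is impossible for large $N$. The logarithmic upper bound therefore holds in every state with $\Delta>0$. The matching lower bound is the argument with $X=N_1/N$ in proposition 1(iii), which uses neither minimaxity nor $\bar\mu>1/2$. ∎

### Proposition 4

**Upper bound.** Always $C\le N$, so assume $\eta>0$. The claim is trivial for $k=0$, so let $k\ge1$. Put $b=\lceil3\sqrt{N\log(1/\eta)}\rceil\ge2\sqrt N$.

Use a stopping rule of the type studied by Vogel (1960). Sample up to $k$ matched pairs. If the difference $D_i$ in successes reaches $\pm b$, give the leading treatment to all remaining subjects and to the population. Otherwise, assign the remaining subjects by coin tosses and follow the majority of the first $2k+1$ votes.

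Let $\gamma$ be the probability of stopping at $-b$. By lemma 2, the error probability is at most $p_k(\Delta)+\gamma$. By Hoeffding's lemma, $\exp(-\lambda(D_i-i\Delta)-i\lambda^2/4)$ is a supermartingale. The choices $\lambda=4\Delta$ and $\lambda=2b/k$ give $\gamma\le e^{-4b\Delta}$ and $\gamma\le e^{-b^2/k}$. Taking their geometric mean,
$$\Delta\gamma\le\Delta e^{-2b\Delta}e^{-b^2/N}\le\frac\eta{2eb}\le\frac{\eta}{8\sqrt N}\le\eta R^*(N).$$
The regret constraint is therefore met. By Wald's identity, $\Delta$ times the expected number of pairs is at most $b$. Hence $C\le b+N\Delta\gamma+2\le b+\sqrt N+2$.

**Lower bound.** Each subject's assignment can be viewed as a treatment rule. By the proof of lemma 1, its regret averaged over $s_\pm$ is at least $R^*(N)$. So every procedure has $\max_sC\ge NR^*(N)\ge\sqrt N/8$. This suffices if $N<1024$ or $\log(1/\eta)<6400$. Assume from now on that neither holds.

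Put $s_0=(1/2,1/2)$ and $X=\delta\cdot\mathbb I\{V_N\le-\sqrt N\}$. With $\ell=\log\frac{1+\Delta^*}{1-\Delta^*}\ge2\Delta^*$, a complete history $h$ satisfies
$$\Pr\nolimits_{s_\pm}(h)=\Pr\nolimits_{s_0}(h)\,(1-\Delta^{*2})^{N/2}e^{\pm\ell V_N/2}.$$
If $V_N\le-\sqrt N$, then by (7),
$$\Pr\nolimits_{s_-}(h)-\Pr\nolimits_{s_+}(h)\ \ge\ 2\Delta^*\sqrt N\,(1-\Delta^{*2})^{N/2}\Pr\nolimits_{s_0}(h)\ \ge\ \Pr\nolimits_{s_0}(h)/100 .$$
The error probability averaged over $s_\pm$ therefore exceeds its Bayes minimum $p_k(\Delta^*)$ by at least $\mathbb E_{s_0}X/200$. The regret constraint bounds this excess by $\eta p_k(\Delta^*)\le\eta/2$. Hence $\mathbb E_{s_0}X\le100\eta$.

Now let $x=\min\{1/4,\sqrt{\log(1/\eta)/N}/10\}$, so that $x\sqrt N\ge8$, and consider $s=(1/2-2x,\,1/2-x)$. In this state $\Delta=x$ and $V_N=-2xN+6xW+M_N$. Suppose that $\mathbb E_sW\le N/24$. Markov's inequality, Chebyshev's inequality, and (7) give
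$$\Pr(W>N/6)\le\tfrac14,\qquad \Pr(M_N>7\sqrt N)\le\tfrac1{49},\qquad p(\psi,s)\le\frac{2R^*(N)}x\le\tfrac14 .$$
Outside the first two events, $V_N\le-\sqrt N$. Thus $\mathbb E_sX>1/3$.

For $\eta=0$, this contradicts $\mathbb E_{s_0}X=0$ by absolute continuity. For $\eta>0$, (3) and $\mathrm{kl}(\mu_t,1/2)\le16x^2$ give
$$0.16\log(1/\eta)\ \ge\ 16Nx^2\ \ge\ \tfrac13\log\frac1{100\eta}-\log2,$$
which is false when $\log(1/\eta)\ge6400$. Hence $C(\psi,s)>xN/24$, as required. ∎
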